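\documentclass[aps,pra,onecolumn,nofootinbib,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,braket,hyperref}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{The magic threshold for the Rademacher complexity of quantum circuits under single-qubit noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Magic enriches the class of functions that a quantum circuit can represent, and noise works against it. We study this competition for layered circuits whose gates act on any number of qubits, have $(1,\infty)$ group norm at most $\mu$, and are followed on every qubit by depolarizing noise that shrinks the Bloch vector by a factor $1/(1+s)$. Bu, Koh, Li, Luo, and Zhang showed that the Rademacher complexity on $m$ samples of $n$ qubits is $O(\sqrt{n/m})$ at every depth if $\mu\le 1+s$. We show how far this condition can be relaxed. For every $\mu>1+s+s^2$ we construct circuits of constant depth, containing one $n$-qubit gate, whose Rademacher complexity exceeds $\sqrt{n/m}$ by a factor exponential in $n$. The known condition is therefore optimal to first order in weak noise. In strong noise it is off by a square: we prove the bound $O(\sqrt{n/m})$ for $\mu\le(1-o(1))s^2$, which matches the construction including the leading constant. For unital gates the threshold lies between $1+s+s^2/16$ and $1+s+s^2$ for every $s>0$, so there the known condition is never exactly optimal.
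\end{abstract}

\maketitle

\section{Introduction}

A quantum circuit used as a learning model is subject to two opposing effects. Non-Clifford gates enlarge the class of functions it can represent, which makes that class harder to learn from few samples. Hardware noise shrinks the class. When noise prevails, one can hope for generalization bounds that do not depend on the number of gates at all.

The Rademacher complexity \cite{BM} is a standard route to generalization bounds, and several works have bounded it or related quantities for quantum models. In \cite{Caro}, Caro et al.\ give bounds in terms of the number of trainable local gates. In \cite{PAC}, Rodriguez-Grasa et al.\ derive PAC-Bayesian bounds for models built from channels, and in \cite{Ngo}, Ngo et al.\ treat Born machines under local Pauli noise. In \cite{Bu1,Bu2}, Bu, Koh, Li, Luo, and Zhang relate the Rademacher complexity to quantum resources, and in particular to a measure of magic called the $(p,q)$ group norm.

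In \cite{Bu3}, the same authors add noise. Suppose that each of the $T$ gates of an $n$-qubit circuit has $(1,\infty)$ group norm at most $\mu$, and that each qubit leaving a gate is depolarized, so that its Bloch vector shrinks by a factor $\lambda$. For a Pauli observable and $m$ samples, their Proposition 3 and Corollary 4 yield
\begin{equation}\label{eq:known}
R_S\le \max\{1,\lambda\mu\}^{T}\sqrt{8n/m}.
\end{equation}
This bound is independent of $T$ if $\lambda\mu\le1$ and exponential in $T$ otherwise. The same product of norms governs the cost of the Pauli propagation algorithm of Rall, Liang, Cook, and Kretschmer \cite{Rall}. Later works study the competition between magic and noise in classical simulation \cite{GCT,Dowling}, and for classical neural networks, Neyshabur, Tomioka, and Srebro show that exponential dependence on the depth can be unavoidable in norm-based bounds \cite{NTS}. To our knowledge, the literature does not say whether $\lambda\mu=1$ is the true boundary in \eqref{eq:known}.

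In this paper, we show that a sharp boundary exists and we estimate its position. Up to a critical value $\mu_c$, the quantity $\sqrt m\,R_S$ is polynomially bounded in $n$ at every depth. Above $\mu_c$, it can be exponential in $n$ at constant depth. With $s=1/\lambda-1$, we find that $\mu_c-1$ is of order $s+s^2$ for all $s>0$, and that the ratio of the two tends to $1$ in both the weak-noise and the strong-noise limit. Thus \eqref{eq:known} locates the boundary correctly to first order in weak noise, whereas in strong noise the boundary is asymptotically $\lambda^2\mu=1$. For unital gates, which include all unitary and mixed-unitary gates, we show that $\mu_c$ exceeds $1/\lambda$ by $\Theta(s^2)$ at every noise strength.

The reason for the gain is that a bounded operator whose Pauli coefficients have a large sum must place most of that sum on strings of weight at least two. Such strings are damped at least twice in the preceding layer, and the proof of \eqref{eq:known} does not exploit this. Damping by weight is familiar from Pauli path methods \cite{AGLLV}. We track it with the weighted norm that appears in Bohr's phenomenon for Boolean functions and qubit operators \cite{DMP,VZ}. Our examples combine Littlewood's bilinear forms \cite{Littlewood} with trees of noisy gates in the manner of von Neumann \cite{vN}.

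\section{Methods}

Write a Hermitian operator on qubits as $O=\sum_P\hat O(P)P$, where $P$ runs over the Pauli strings. Let $|P|$ be the number of non-identity factors of $P$. For $y>0$, define
\begin{equation}
W_y(O)=\sum_P|\hat O(P)|\,y^{|P|}.
\end{equation}
This norm is multiplicative under tensor products and nondecreasing in $y$. We write $\norm{\cdot}$ for the operator norm, and we identify functions on $\{\pm1\}^r$ with diagonal operators.

A \emph{gate} is a channel $\Phi$ from $r$ qubits to $r$ qubits, for any $r\ge1$. In terms of the adjoint map $\Phi^*$, the $(1,\infty)$ group norm of \cite{Bu1,Bu3} is
\begin{equation}
\norm{M^\Phi}_{1,\infty}=\max_P W_1(\Phi^*(P)).
\end{equation}
We consider three nested families $\G$ of gates: \emph{all} channels, the \emph{unital} channels, and the \emph{classical} unital channels, which measure their input in the computational basis and output a diagonal state. Throughout, gates are taken from $\G$ and have group norm at most $\mu$, where $\mu\ge1$.

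A \emph{structure} on $n$ qubits is a finite sequence of layers, each of which partitions the $n$ qubits into blocks. A \emph{noisy circuit} $\N$ with this structure applies a gate to each block and, after each layer, applies
\begin{equation}
D_\epsilon(\rho)=(1-3\epsilon)\rho+\epsilon(X\rho X+Y\rho Y+Z\rho Z)
\end{equation}
to every qubit. We fix $0<\epsilon<1/4$ and put
\begin{equation}
\lambda=1-4\epsilon,\qquad s=\frac1\lambda-1 .
\end{equation}
A layer of noise multiplies the string $P$ by $\lambda^{|P|}$. The input states and the final measurement are noiseless.

Fix a structure, a Pauli string $H$, and a sample $S$ of $m$ pure states $\psi_1,\dots,\psi_m$. The Rademacher complexity is
\begin{equation}
R_S=\E_\xi\sup_{\N}\frac1m\Big|\sum_{i=1}^m\xi_i\bra{\psi_i}\N^*(H)\ket{\psi_i}\Big|,
\end{equation}
where the $\xi_i$ are independent uniform signs and $\N$ ranges over the noisy circuits with the given structure. For a general observable, our upper bounds hold with an extra factor $W_1(H)$, by the triangle inequality.

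Both sides of the threshold are governed by the following property.

\begin{definition}[$y$-stable]
Given $\G$ and $\lambda$, the value $\mu$ is \emph{$y$-stable} if $W_y(\N^*(P))\le1$ for every Pauli string $P$ and every noisy circuit $\N$, of any width and depth.
\end{definition}

For $\lambda\le y\le1$, a sufficient condition for $y$-stability is
\begin{equation}\label{eq:local}
\lambda\,W_y(\Phi^*(P))\le y\qquad\text{for every gate $\Phi$ and every }P\ne I.
\end{equation}
Indeed, \eqref{eq:local} gives $W_y(\lambda^{|P|}\Phi^*(P))\le y^{|P|}=W_y(P)$, so no noisy layer increases $W_y$. In particular, every $\mu\le1/\lambda$ is $1$-stable, which is the observation behind \eqref{eq:known}.

\section{Results}

Our main result is the following.

\begin{thm}\label{thm:main}
For each of the three families $\G$ and each $0<\lambda<1$, there is a number $\mu_c^{\G}$ with the following properties.
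\begin{enumerate}
\item[(a)] If $\mu\le\mu_c^\G$, then $R_S\le6\mu\, n^{3/2}/\sqrt m$ for every structure, Pauli observable, and sample.
\item[(b)] If $\mu>\mu_c^\G$, there are constants $c>0$ and $L$ such that, for all large $n$, some structure of depth $L$ and some Pauli observable give $R_S\ge 2^{cn}/\sqrt m$ on the sample of all $m=2^n$ computational basis states.
\item[(c)] There is an absolute constant $C$ such that
\begin{align}
\max\big\{1+s,\ (1-C\lambda^{1/3})(1+s)^2\big\}&\le\mu_c^{\rm all}\le1+s+s^2,\label{eq:all}\\
1+s+s^2/16&\le\mu_c^{\rm unital}\le1+s+s^2.\label{eq:unital}
\end{align}
\item[(d)] If $\mu$ is at most the left-hand side of \eqref{eq:all}, or if the gates are unital and $\mu$ is at most the left-hand side of \eqref{eq:unital}, then (a) improves to $R_S\le K\sqrt{n/m}$, where $K$ depends only on $\lambda$ and $\mu$.
\end{enumerate}
\end{thm}

We assemble the proof from three upper bounds and two constructions.

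\subsection{Upper bound}

We first pass from stability to the Rademacher complexity. This takes some care, because the input is noiseless and the unweighted norm $W_1(\N^*(H))$ may be exponentially large.

\begin{prop}\label{prop:rad}
If $\mu$ is $y$-stable for some $y\in[\lambda,1]$, then for every structure, Pauli observable, and sample,
\begin{equation}
R_S\le3\Big(1+\mu\max_{1\le w\le n}w\,(\lambda/y)^w\Big)\sqrt{\frac nm}.
\end{equation}
\end{prop}

The proof is in Appendix \ref{app:rad}. When $y>\lambda$, the maximum is bounded independently of $n$.

To establish stability beyond $\lambda\mu=1$, we use the fact that a channel does not increase the operator norm of an observable. Call a Hermitian operator $B$ \emph{admissible} if $\norm B\le1$ and $W_1(B)\le\mu$. Every $\Phi^*(P)$ is admissible.

For a Hermitian operator $B$, let $L_k=\sum_{|P|=k}|\hat B(P)|$ and $N=\sum_{k\ge3}L_k$. For an array $v=(v_{i,\sigma})$, indexed by qubits $i$ and by $\sigma\in\{X,Y,Z\}$, put
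\begin{equation}
v^P=\prod_{i:\,P_i\ne I}v_{i,P_i},\qquad B(v)=\sum_P\hat B(P)v^P .
\end{equation}
If each $v_i$ is a real vector of Euclidean length at most $1$, then $B(v)$ is the expectation of $B$ in a product state, so $|B(v)|\le\norm B$.

\begin{lem}\label{lem:bohr}
Let $B$ be admissible, with traceless part $h=B-\hat B(I)I$. For $0<t\le1/\sqrt3$ and $0<y\le1/3$,
\begin{equation}
L_1\le t^{-1}+t^2N,\qquad W_y(h)\le\mu y^2+\sqrt y .
\end{equation}
\end{lem}

\begin{proof}
Let $v_{i,\sigma}$ be $t$ times the sign of the coefficient of $\sigma$ on qubit $i$. Then $1\ge\frac12(B(v)-B(-v))\ge tL_1-t^3N$, which is the first inequality. Taking $t=\sqrt y$ in it, we obtain
\[
W_y(h)\le yL_1+y^2L_2+y^3N=y^2(L_1+L_2+N)+(y-y^2)(L_1-yN)\le\mu y^2+\sqrt y.\qedhere
\]
\end{proof}

Non-unital gates also produce identity components. Bounding these in absolute value would lose a constant factor in the threshold. The next result shows that in strong noise they almost entirely cancel.

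\begin{prop}\label{prop:strong}
There is an absolute constant $C$ such that, for arbitrary gates, every $\mu\le(1-C\lambda^{1/3})\lambda^{-2}$ is $y$-stable for some $y\in(\lambda,1]$.
\end{prop}

The proof is in Appendix \ref{app:strong}. In weak noise there is a different obstacle: a single-qubit rotation increases $W_y$ without creating any string of higher weight. It can do so only for a limited time, because it preserves the Euclidean norm of the coefficients. A norm that records both quantities gives the following result, proved in Appendix \ref{app:unital}.

\begin{prop}\label{prop:unital}
For unital gates, every $\mu\le1+s+s^2/16$ is $y$-stable for some $y\in(\lambda,1]$.
\end{prop}

\subsection{Lower bound}

We now show that any failure of $\lambda$-stability can be amplified. In the constructions below, qubits that are not needed in a layer are acted on by the completely depolarizing channel. This gate has group norm $1$ and belongs to all three families.

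\begin{prop}\label{prop:amplify}
If $\mu$ is not $\lambda$-stable, then the conclusion of Theorem \ref{thm:main}(b) holds.
\end{prop}

\begin{proof}
Choose a noisy circuit $\N$ on $r$ qubits and a string $P$ with $g=W_\lambda(\N^*(P))>1$. Let $k=\lfloor n/(4r)\rfloor$. Our structure consists of one gate on all $n$ qubits, followed by $k$ parallel copies of the structure of $\N$, and we measure $H=P^{\otimes k}$. Use the gates of $\N$ in each copy. The observable seen by the output of the first gate is then
\[
O=\big[(D_\epsilon^{\otimes r})^*\N^*(P)\big]^{\otimes k}\otimes I,\qquad W_1(O)=g^k,\qquad|\hat O(I)|\le1 .
\]
Put $\Sigma=\sum_{Q\ne I}\sgn(\hat O(Q))\,Q$, with $\sgn0=0$. Then $\norm\Sigma\le4^{kr}\le2^{n/2}$. Hence every function $\theta:\{0,1\}^n\to[-1,1]$ of mean zero defines a unital channel
\[
\Phi_\theta(\rho)=\sum_x\bra x\rho\ket x\;2^{-n}\big(I+2^{-n/2}\theta(x)\Sigma\big).
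\]
If the gates of $\N$ are classical, then $\Sigma$ is diagonal and $\Phi_\theta$ is classical too. For $Q\ne I$ we have $\Phi_\theta^*(Q)=2^{-n/2}\sgn(\hat O(Q))\,\theta$. By Cauchy--Schwarz and Parseval, $W_1(\theta)\le2^{n/2}$, so $\Phi_\theta$ has group norm $1$.

With $\Phi_\theta$ as its first gate, the circuit maps $\ket x$ to the value
\[
\hat O(I)+2^{-n/2}\big(g^k-|\hat O(I)|\big)\theta(x).
\]
Let $x'$ be $x$ with its first bit flipped. Given the signs $\xi$, take $\theta(x)=\pm(\xi_x-\xi_{x'})/2$, where the global sign is that of $\hat O(I)\sum_x\xi_x$ (either sign, if this vanishes). Then $|\sum_x\xi_x\theta(x)|$ counts the $x$ with $\xi_x\ne\xi_{x'}$, so its mean is $m/2$. Therefore
\[
R_S\ge\frac{g^k-1}{2\sqrt m},
\]
and any $0<c<(\log_2g)/(4r)$ works for large $n$.
\end{proof}

It remains to exhibit a failure of stability.

\begin{prop}\label{prop:tree}
Suppose that $F:\{\pm1\}^r\to[-1,1]$ has mean zero, $W_1(F)\le\mu$, and $W_\lambda(F)>1$. Then $\mu$ is not $\lambda$-stable for any of the three families. Such an $F$ exists whenever $\mu>1+s+s^2$.
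\end{prop}

\begin{proof}
Consider the gate that measures its $r$ inputs to get $x$, outputs a sign of mean $F(x)$ on its first qubit, and leaves its other qubits maximally mixed. This gate is classical and unital, and its group norm is at most $\mu$. Let $\N_t$ be the complete $r$-ary tree of depth $t$ of these gates, in which each gate reads the first outputs of its children. Let $G_t=\N_t^*(Z)$, where $Z$ acts on the first output of the root. Then $G_0=Z$ and
\[
G_{t+1}=\lambda F\big(G_t^{(1)},\dots,G_t^{(r)}\big),
\]
where the $G_t^{(j)}$ are copies of $G_t$ on disjoint blocks of qubits. By induction, $G_t$ is traceless. Different monomials of $F$ therefore produce strings that meet different sets of blocks, and no cancellation occurs. So $y_t=W_\lambda(G_t)$ satisfies
\[
y_0=\lambda,\qquad y_{t+1}=\lambda W_{y_t}(F).
\]
Since $W_y(F)/y$ is nondecreasing in $y$, we have $y_{t+1}\ge W_\lambda(F)\,y_t$ whenever $y_t\ge\lambda$. Hence $y_t\to\infty$.

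For the last claim, let $(J_{ij})$ be a $q\times q$ Hadamard matrix, with $q$ a large power of two. Put $\delta=(\mu-1)/\sqrt q\le1$ and
\[
F=(1-\delta)x_0+\delta\,q^{-3/2}\sum_{i,j=1}^qJ_{ij}\,x_i\,x_{q+j}.
\]
Since $\norm J=\sqrt q$, we have $|F|\le1$. Moreover $W_1(F)=\mu-\delta$ and $W_\lambda(F)=(1-\delta)\lambda+(\mu-1)\lambda^2$. The latter exceeds $1$ for large $q$ as soon as $\mu-1>(1-\lambda)/\lambda^2=s+s^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The $\lambda$-stable values of $\mu$ form an interval. It contains $[1,1/\lambda]$ by \eqref{eq:local}, and it is contained in $[1,1+s+s^2]$ by Proposition \ref{prop:tree}. Let $\mu_c^\G$ be its right endpoint.

The endpoint is itself $\lambda$-stable. Otherwise, take a circuit that violates stability at $\mu_c^\G$ and mix each gate with a small amount of the completely depolarizing channel. This lowers all group norms below $\mu_c^\G$ and, by continuity, preserves the violation, which is a contradiction.

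Part (a) is now Proposition \ref{prop:rad} with $y=\lambda$, and part (b) is Proposition \ref{prop:amplify}. In the ranges of part (d), $\mu$ is $y$-stable for some $y>\lambda$, by \eqref{eq:local} and Propositions \ref{prop:strong} and \ref{prop:unital}. This gives the lower bounds in (c) and, by Proposition \ref{prop:rad}, part (d).
\end{proof}

For classical gates in weak noise, the two sides meet exactly.

\medskip
\noindent\textit{\textbf{Example}} (Classical unital gates). If $\epsilon\le1/10$, then
\begin{equation}\label{eq:cl}
\mu_c^{\rm classical}=1+\frac{2s}{1+\lambda^2}=1+s+s^2+O(s^3).
\end{equation}
To see this, put $\alpha=\lambda(1+\lambda^2)/2\ge\lambda^2$ and $\beta=\lambda(1-\lambda^2)/2$. The value in \eqref{eq:cl} is the solution of $\alpha\mu+\beta=1$. For $P\ne I$, the operator $B=\Phi^*(P)$ is diagonal and traceless, so we may take $t=1$ in the proof of Lemma \ref{lem:bohr} and obtain $L_1\le1+N$. Thus
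\[
W_\lambda(B)\le\alpha(L_1+L_2+N)+\beta(L_1-N)\le\alpha\mu+\beta .
\]
By \eqref{eq:local}, $\mu$ is $\lambda$-stable if $\alpha\mu+\beta\le1$. Conversely, for $1\le\mu\le2$ the function
\[
F=\tfrac{\mu+1}{6}(x_1+x_2+x_3)-\tfrac{\mu-1}2x_1x_2x_3
\]
is a convex combination of the average and the majority of three signs. It has $W_1(F)=\mu$ and $W_\lambda(F)=\alpha\mu+\beta$. The value in \eqref{eq:cl} is less than $2$ when $\epsilon\le1/10$, so Proposition \ref{prop:tree} applies to every $\mu$ slightly above it.

\section{Concluding remarks}

We have shown how far the condition $\mu\le1+s$ of \cite{Bu3} for a depth-independent Rademacher bound can be relaxed under single-qubit depolarizing noise. It cannot be relaxed beyond $1+s+s^2$, even for classical unital gates at constant depth. In strong noise this limit is attained asymptotically for arbitrary gates. For unital gates, a fixed fraction of the term $s^2$ can be gained at every noise strength.

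Several questions remain open. We do not know the exact threshold for quantum gates, nor whether $\mu_c^{\rm all}$ is strictly larger than $1+s$ in weak noise. Our lower bound has the form $R_S\ge m^{-1/2+c}$, so it rules out the rate $m^{-1/2}$ but does not rule out slower decay. It also uses one gate on $n=\log_2m$ qubits. Such gates are covered by \eqref{eq:known} and by our upper bounds, but the threshold for gates of bounded size may be higher.

\appendix

\section{Proof of Proposition \ref{prop:rad}}\label{app:rad}

We use Maurer's contraction inequality \cite{Maurer}. It states that if real functions $\phi_i$ and real vector-valued functions $u_i$ on a common index set satisfy $|\phi_i(a)-\phi_i(a')|\le|u_i(a)-u_i(a')|_2$ for all $a,a'$, then
\[
\E\sup_a\sum_i\xi_i\phi_i(a)\le\sqrt2\;\E\sup_a\sum_{i,k}\xi_{ik}\,u_i(a)_k ,
\]
where all the signs are independent and uniform. We also use the standard bound $\E\max_{j\le M}Y_j\le\sqrt{2m\ln M}$, valid for random variables with $\E e^{tY_j}\le e^{mt^2/2}$ for all $t$.

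\begin{proof}
Apply $y$-stability to the part of the circuit after the first noisy layer. It shows that $\N^*(H)$ lies in the absolutely convex hull of the operators $(\lambda/y)^{|Q|}\Phi^*(Q)$, where $\Phi$ is the first layer of gates and $Q$ is a Pauli string. If $Q$ meets exactly the set $J$ of blocks of that layer, then $|J|\le|Q|$ and $\Phi^*(Q)=\bigotimes_{j\in J}B_j$, with $B_j$ admissible on block $j$. Hence
\[
mR_S\le\E\max_J\,(\lambda/y)^{|J|}X_J,\qquad
X_J=\sup_{(B_j)\text{ admissible}}\Big|\sum_i\xi_i\bra{\psi_i}\bigotimes_{j\in J}B_j\ket{\psi_i}\Big| .
\]
Flipping one sign changes $X_J$ by at most $2$. The bounded differences inequality gives $\E e^{t(X_J-\E X_J)}\le e^{mt^2/2}$. There are at most $2^n$ sets $J$, so
\begin{equation}\label{eq:max}
mR_S\le\max_J\,(\lambda/y)^{|J|}\,\E X_J+\sqrt{2mn\ln2}.
\end{equation}

We have $\E X_\emptyset\le\sqrt m$. Now let $|J|=w\ge1$. The absolute value in $X_J$ can be dropped, since one $B_j$ may be replaced by $-B_j$. Operators on different blocks commute, and admissible operators have norm at most $1$. Replacing the factors one at a time therefore gives
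\[
\Big|\bra\psi\bigotimes_jB_j-\bigotimes_jB_j'\ket\psi\Big|\le\sum_j|(B_j-B_j')\psi|_2\le\Big(w\sum_j|(B_j-B_j')\psi|_2^2\Big)^{1/2}.
\]
Apply Maurer's inequality with $u_i=\sqrt w\,(B_j\psi_i)_{j\in J}$, regarded as a real vector. The resulting supremum splits over $j$. If block $j$ has $n_j$ qubits, then $B_j/\mu$ lies in the convex hull of $2\cdot4^{n_j}\le8^{n_j}$ signed Pauli strings, each of which maps $\psi_i$ to a unit vector. Thus
\[
\E X_J\le\sqrt{2w}\;\mu\sum_{j\in J}\sqrt{2mn_j\ln8}\le3\mu w\sqrt{mn},
\]
where we used $\sum_{j\in J}\sqrt{n_j}\le\sqrt{wn}$. Substituting into \eqref{eq:max} finishes the proof.
\end{proof}

\section{Proof of Proposition \ref{prop:strong}}\label{app:strong}

By taking $C$ large, we may assume that $\lambda\le1/30$ and $\mu\le\lambda^{-2}$. In this appendix, $A$ and $E$ always denote Pauli strings with disjoint supports. The first step shows that the traceless part of a damped admissible operator becomes small once at least one factor of each string is replaced by a bounded scalar.

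\begin{lem}\label{lem:small}
There is an absolute constant $C_0$ such that, for every admissible $B$ and every complex array $b$ with $|b|_\infty\le15$,
\begin{equation}\label{eq:small}
\sum_A(15\lambda)^{|A|}\,\Big|\sum_{E\ne I}\lambda^{|E|}\hat B(AE)\,b^E\Big|\le\eta:=C_0\lambda^{1/3}.
\end{equation}
\end{lem}

\begin{proof}
We use the triangle inequality to separate the terms according to the weight of $AE$.

\emph{Weight one.} Lemma \ref{lem:bohr} with $t=\lambda^{2/3}$ gives $L_1\le2\lambda^{-2/3}$. These terms contribute at most $15\lambda L_1\le30\lambda^{1/3}$.

\emph{Weight at least three.} A string of weight $k$ has $2^k$ splittings $AE$. These terms contribute at most $\mu(30\lambda)^3=O(\lambda)$.

\emph{Weight two.} Let $B_2(v)$ be the quadratic part of $B(v)$. For real $v$ with $|v|_\infty\le1$ and for $t=\sqrt\lambda$, the bounds $|B(tv)+B(-tv)|\le2$ and $|\hat B(I)|\le1$ give $t^2|B_2(v)|\le2+\mu t^4\le3$. For real arrays $v,v'$ we have
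\[
B_2(v+iv')=B_2(v)-B_2(v')+i\big[B_2(v+v')-B_2(v)-B_2(v')\big].
\]
By homogeneity, $|B_2(z)|\le24|z|_\infty^2/\lambda$ for every complex array $z$. The terms of weight two contribute
\[
\lambda^2|B_2(b)|+15\lambda^2\sum_{i,\sigma}|\partial_{i,\sigma}B_2(b)| .
\]
For a suitable array $u$ with entries of modulus $15$, the second summand equals $\lambda^2[B_2(b+u)-B_2(b)-B_2(u)]$. Both summands are therefore $O(\lambda)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:strong}]
Take $C>C_0+1$, so that $\mu\lambda^2+\sqrt\lambda+\eta<1$. By Lemma \ref{lem:bohr} and continuity, there is $y\in(\lambda,1/3]$ such that
\begin{equation}\label{eq:slack}
W_y(h)+\eta\le1
\end{equation}
for the traceless part $h$ of every admissible operator. We prove the following claim by induction on the depth of $\N$.

\smallskip
\emph{Claim. If $h_1,\dots,h_k$ are traceless parts of admissible operators on disjoint sets of qubits, and $h=h_1\cdots h_k$, then $W_y(\N^*(h))\le1$.}
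\smallskip

A Pauli string is such a product, so the claim implies $y$-stability. The empty product is $I$, for which the claim is trivial. At depth zero, the claim follows from \eqref{eq:slack} and multiplicativity.

\emph{Step 1: expanding the last layer.} Write $\N=D_\epsilon^{\otimes n}\circ\Phi\circ\N'$, where $\Phi=\bigotimes_g\Phi_g$ is the last layer of gates. Let $\tau(P)=\Tr[P\,\Phi(I/2^n)]$. If the restriction $P_g$ of $P$ to gate $g$ is not the identity, then $\Phi_g^*(P_g)=\tau(P_g)I+h_{g,P_g}$, where $h_{g,P_g}$ is the traceless part of an admissible operator. Multiplying out over the gates gives
\[
\Phi^*(P)=\sum_{AE=P}\chi(A,E)\,\tau(E)\,h_A,\qquad h_A=\prod_{g:\,A_g\ne I}h_{g,A_g}.
\]
Here $\chi(A,E)=1$ if no gate meets the supports of both $A$ and $E$, and $\chi(A,E)=0$ otherwise. By induction, $W_y(\N'^*(h_A))\le1$, so
\begin{equation}\label{eq:expand}
W_y(\N^*(h))\le\sum_A\lambda^{|A|}\Big|\sum_E\lambda^{|E|}\hat h(AE)\,\chi(A,E)\,\tau(E)\Big| .
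\end{equation}

Only strings supported on the qubits of $h_1,\dots,h_k$ contribute. Let $A_l$ and $E_l$ be their restrictions to the qubits of $h_l$, so that $\hat h(AE)=\prod_l\hat h_l(A_lE_l)$. Split the inner sum in \eqref{eq:expand} according to the set $J=\{l:E_l\ne I\}$ and use the triangle inequality. Fix $J$, and fix the strings $A_l$ for $l\notin J$. These contribute the factor $\prod_{l\notin J}\lambda^{|A_l|}|\hat h_l(A_l)|$. We will show that the remaining sum, over $A_J=\prod_{l\in J}A_l$, is at most $\eta^{|J|}$.

\emph{Step 2: decoupling.} We construct random arrays $a,b$, whose law does not depend on $A_J$ or $E$, such that $|a|_\infty,|b|_\infty\le15$ and
\begin{equation}\label{eq:decouple}
\chi(A,E)\,\tau(E)=\E\big[a^{A_J}b^E\big].
\end{equation}
First, as in the classical shadows of \cite{HKP}, measure each qubit of the state $\Phi(I/2^n)$ in an independent, uniformly random Pauli basis. Let $e_{i,\sigma}$ be three times the $\pm1$ outcome if $\sigma$ was measured on qubit $i$, and zero otherwise. Then $\E\,e^E=\tau(E)$.

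Next, choose a pair $(\alpha_g,\beta_g)$ for each gate $g$, independently of everything else. If $g$ meets the support of one of the fixed strings $A_l$, $l\notin J$, take $(\alpha_g,\beta_g)=(1,0)$. Otherwise take $(5\exp(i\vartheta),5\exp(i\varphi))$, where $(\vartheta,\varphi)$ has density
\[
1+2\sum_{j\ge1}5^{-j}(\cos j\vartheta+\cos j\varphi)\ge0
\]
with respect to the uniform probability measure on the torus. In the second case, for integers $j,j'\ge0$, the moment $\E[\alpha_g^j\beta_g^{j'}]$ equals $1$ if $jj'=0$ and $0$ otherwise. For a qubit $i$ of gate $g$, set $a_{i,\sigma}=\alpha_g$ and $b_{i,\sigma}=\beta_g\,e_{i,\sigma}$. Then \eqref{eq:decouple} holds.

\emph{Step 3: summing.} Insert \eqref{eq:decouple} and move the expectation outside the absolute value. The remaining sum now factorizes over $l\in J$, and it is at most
\[
\E\prod_{l\in J}\sum_{A_l}(15\lambda)^{|A_l|}\Big|\sum_{E_l\ne I}\lambda^{|E_l|}\hat h_l(A_lE_l)\,b^{E_l}\Big|\le\eta^{|J|}
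\]
by Lemma \ref{lem:small}. Summing over the fixed strings and over $J$, and using \eqref{eq:slack}, we obtain
\[
W_y(\N^*(h))\le\sum_J\eta^{|J|}\prod_{l\notin J}W_\lambda(h_l)=\prod_{l=1}^k\big(W_\lambda(h_l)+\eta\big)\le1 .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{prop:unital}}\label{app:unital}

\begin{proof}
For a unital gate, $\Phi^*$ maps traceless operators to traceless operators.

\emph{The case $s\ge3$.} Here $\lambda\le1/4$ and $\mu\le1+s+s^2/16<(1+s)^2/2$, so $\mu\lambda^2+\sqrt\lambda<1$. By Lemma \ref{lem:bohr}, there is $y\in(\lambda,1/3]$ with $W_y(\Phi^*(P))\le1$ for every gate and every $P\ne I$. Thus \eqref{eq:local} holds.

\emph{The case $s\le3$.} Here $(\sqrt{1+s}-1)^2=s^2/(\sqrt{1+s}+1)^2\ge s^2/9$. Since $9\sqrt3<16$, the hypothesis implies
\begin{equation}\label{eq:hyp}
\lambda\mu\le1+(1-\sqrt\lambda)^2/\sqrt3 .
\end{equation}
Put $z=\lambda^{1/4}$, $\alpha=z(1+z^2)/2$, and $\beta=z(1-z^2)/2$. Then
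\[
\alpha+\beta=z,\qquad\alpha-\beta=z^3,\qquad\alpha\ge z^2>\lambda,\qquad(1-\lambda)\beta/\alpha=(1-\sqrt\lambda)^2 .
\]
For $b\in\mathbb R^3$ let $\nu(b)=\alpha|b|_1+\beta|b|_2$, and let $b\cdot\vec\sigma=b_1X+b_2Y+b_3Z$. Assign the cost $|c|\prod_{i\in U}\nu(b_i)$ to an operator $c\bigotimes_{i\in U}(b_i\cdot\vec\sigma)$, where $c$ is real and $U$ is a set of qubits. Let $V(O)$ be the infimum of the total cost over all decompositions of $O$ into such operators. Then $V$ is a norm, it is submultiplicative under tensor products, and
\[
W_\alpha(O)\le V(O)\le W_z(O).
\]
The left inequality holds because $\nu(b)\ge\alpha|b|_1$. The right one comes from the Pauli decomposition.

We claim that, for every gate $\Phi$ and every set $U$ of its qubits,
\begin{equation}\label{eq:contract}
\lambda^{|U|}\,V(B)\le\prod_{i\in U}\nu(b_i),\qquad\text{where }B=\Phi^*\Big(\bigotimes_{i\in U}b_i\cdot\vec\sigma\Big).
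\end{equation}
Granting this, no noisy layer increases $V$. Then $W_\alpha(\N^*(P))\le V(P)\le1$, so $\mu$ is $\alpha$-stable, as required. For $U=\emptyset$, \eqref{eq:contract} is trivial.

Let $|U|=1$, with vector $b$. Then $B$ is traceless, $\norm B\le|b|_2$, and $W_1(B)\le\mu|b|_1$. Let $a_i\in\mathbb R^3$ be the vector of weight-one coefficients of $B$ on qubit $i$. Take $v_i=a_i/|a_i|_2$, or $v_i=0$ if $a_i=0$. Then
\[
|b|_2\ge\tfrac12\big(B(v)-B(-v)\big)\ge\sum_i|a_i|_2-N .
\]
Decompose $B$ into the single-qubit operators $a_i\cdot\vec\sigma$ and its Pauli terms of weight at least two. This gives
\[
V(B)\le\alpha L_1+\beta\sum_i|a_i|_2+z^2L_2+z^3N\le\alpha(L_1+L_2+N)+\beta|b|_2\le\alpha\mu|b|_1+\beta|b|_2 .
\]
By \eqref{eq:hyp} and $|b|_1\le\sqrt3\,|b|_2$,
\[
\lambda V(B)-\nu(b)\le\alpha(\lambda\mu-1)|b|_1-(1-\lambda)\beta|b|_2\le0 .
\]

Finally, let $|U|=w\ge2$. Since $B$ is traceless,
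\[
V(B)\le W_z(B)\le zW_1(B)\le z\mu\prod_{i\in U}|b_i|_1\le z\mu\,\alpha^{-w}\prod_{i\in U}\nu(b_i).
\]
We have $(\lambda/\alpha)^w\le z^{2w}\le\lambda$, so it suffices to show that $\lambda\mu\le1/z$. This follows from \eqref{eq:hyp}, because $(1-z^2)^2\le4(1-z)^2\le(1-z)/z$.
\end{proof}

\end{document}
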